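# Exact algorithms, an approximation scheme and complexity limits for the optimal convex surrogate upper bound set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the computation of the optimal convex surrogate upper bound set (OCSUB) of a binary knapsack problem. Cerqueus, Przybylski and Gandibleux compute this set for two objectives and two constraints, with no bound on the running time. For every fixed number of objectives and an arbitrary number of constraints, we give an exact pseudo-polynomial algorithm and a fully polynomial approximation scheme. For two objectives and two constraints, a second exact algorithm solves $O(N\log Z\log W)$ ordinary knapsack problems. Here $N$ counts the distinct linear forms that make up the dual surrogate function, and $Z$ and $W$ bound the total profits, weights and capacities. This count never exceeds that of the earlier algorithm by more than a factor $O(\log Z\log W)$, and on a family of instances with $n$ items it is $O(n^2)$ against at least $2^{n-3}$. Finally, membership in the region bounded by the OCSUB is $\Pi_2^{\mathrm P}$-complete. Unless the polynomial hierarchy collapses, the OCSUB has no output-polynomial algorithm, even if knapsack problems are solved at unit cost.

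**Keywords:** multiple objective programming, multi-dimensional knapsack problem, surrogate duality, bound sets, computational complexity.

## 1. Introduction

### 1.1. Problem formulation and notation

An instance of the multi-objective multi-dimensional binary knapsack problem has $n$ items, $p$ objectives and $m$ constraints. Its profits $c^k_j$, weights $w_{ij}$ and capacities $\omega_i$ are positive integers:

$$
\begin{aligned}
\max\ & z_k(x)=\sum_{j=1}^n c_j^kx_j && k=1,\dots,p\\
\text{s.t. }& d_i(x):=\sum_{j=1}^n w_{ij}x_j-\omega_i\le 0 && i=1,\dots,m\\
& x\in\{0,1\}^n . && (pOmDKP)
\end{aligned}
$$

Any $x\in\{0,1\}^n$, feasible or not, is called a *solution*. We write $L$ for the binary encoding length of the instance, and set

$$
Z=1+\max_k\sum_j c^k_j,\qquad W=1+\max_i\max\Big\{\omega_i,\sum_jw_{ij}\Big\}.
$$

Every image $z(x)$ then lies in $B=\{0,\dots,Z-1\}^p$, and $|d_i(x)|<W$.

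### 1.2. Nondominance and bound sets

Let $\mathbb R^p_+$ be the nonnegative orthant and $e^1,\dots,e^p$ the unit vectors. A point $y$ of a set $S\subset\mathbb R^p$ is *nondominated* if $(y+\mathbb R^p_+)\cap S=\{y\}$. The upper bound sets (Ehrgott and Gandibleux, 2007) used here are the nondominated parts of polyhedra that contain all feasible images.

A *direction* is an element of the unit simplex $\Lambda\subset\mathbb R^p$. For two objectives, the dichotomic method of Aneja and Nair (1979) finds the nondominated extreme points of a problem by optimizing in a number of directions linear in the output. Bökler and Mutzel (2015) and Przybylski et al. (2019) treat more objectives. These methods rely on the optimal value being a convex function of the direction.

### 1.3. Surrogate relaxation

A *multiplier* is an element of the unit simplex $U\subset\mathbb R^m$. The surrogate relaxation (Glover, 1975) for $u\in U$ has the feasible set

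$$X(u)=\{x\in\{0,1\}^n: u\cdot d(x)\le 0\}.$$

Maximizing $\lambda\cdot z(x)$ over $X(u)$ is an ordinary knapsack problem, denoted by $KP(\lambda,u)$.

With one objective, the search for the best multiplier is well understood. Fréville and Plateau (1993) solve it for $m=2$. Boros (1986) reduces it to polynomially many knapsack problems for every $m$, and Dokka et al. (2021) study its hardness and pseudo-polynomial solvability.

With several objectives, there need not be a best multiplier. Cerqueus, Przybylski and Gandibleux (2015), cited below as CPG, therefore intersect the convexified relaxations of all multipliers and obtain the OCSUB. Their main result is that the *0M-M1 interval algorithm* computes the OCSUB when $p=m=2$. It uses the linear order of the multipliers, which is available only for $m=2$, and no complexity bound is given. CPG also try a dichotomic method over the directions and abandon it after a counterexample. Their approximation methods carry no guarantee. We know of no later algorithm for the OCSUB with a complexity bound.

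The purpose of this paper is to remove the restriction $p=m=2$, to obtain provable running times, and to locate their limits. In the table, $M$ is the number of distinct extreme points of the convexified relaxations, and $N\le M$ is the number of *dual points* (Definition 2).

| Case | Result | Theorem |
|---|---|---|
| $p$ fixed, any $m$ | exact, $O(M^p)$ dual surrogate problems, time polynomial in $L$ and $Z$ | 1 |
| $p=m=2$ | exact, $O(N\log Z\log W)$ knapsack problems | 2 |
| $p$ fixed, $m=2$ | exact, number of knapsack problems polynomial in $L$ and $N$ | 3 |
| $p$ fixed, any $m$ | factor $1+\varepsilon$, time polynomial in $L$ and $1/\varepsilon$ | 4 |

Unless the polynomial hierarchy collapses, Theorems 2 and 3 do not extend to $m=3$, and $N$ cannot be replaced in them by the output size (Theorem 5).

Section 2 describes the OCSUB through the dual surrogate function. Section 3 introduces the certificates that compensate for the non-convexity of this function. The exact algorithms follow in Sections 4 and 5, and the approximation scheme in Section 6. Section 7 contains the comparison with the 0M-M1 interval algorithm and the hardness results.

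## 2. The OCSUB and the dual surrogate function

### 2.1. Definition

**Definition 1** (CPG, for $p=m=2$). Let

$$P(u)=\operatorname{conv}z(X(u))-\mathbb R^p_+,\qquad K=\bigcap_{u\in U}P(u).$$

The nondominated part of $P(u)$ is the *convex surrogate upper bound set* $CSUB(u)$. The nondominated part of $K$ is the *OCSUB*.

There are finitely many sets $X(u)$, so $K$ is a polyhedron. To *compute the OCSUB* means to produce a finite system of inequalities describing $K$. For fixed $p$, its extreme points are then obtained in polynomial time.

For $\lambda\in\mathbb R^p_+$, let $h(\lambda,u)$ be the optimal value of $KP(\lambda,u)$. The *dual surrogate function* is

$$g(\lambda)=\min_{u\in U}h(\lambda,u).$$

Since $P(u)=\{y:\lambda\cdot y\le h(\lambda,u)\text{ for all }\lambda\in\Lambda\}$, we have

$$K=\{y:\lambda\cdot y\le g(\lambda)\ \text{ for all }\lambda\in\Lambda\}.\tag{1}$$

The function $g$ is a minimum of maxima of forms $\lambda\cdot y$ with $y\in B$. It is therefore piecewise linear, nondecreasing and positively homogeneous, and

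$$|g(\lambda)-g(\mu)|\le Z\|\lambda-\mu\|_1.\tag{2}$$

### 2.2. Dual points

**Definition 2.** A *surrogate extreme point* is an extreme point of some $P(u)$. A *dual point* is a vector $y$ such that $g(\mu)=\mu\cdot y$ on some nonempty open set of positive vectors $\mu$. Their numbers are denoted by $M$ and $N$, respectively.

**Lemma 1.** *Every dual point is an extreme point of an inclusion-minimal member of $\{P(u):u\in U\}$. In particular, $N\le M\le Z^p$.*

*Proof.* Let $E$ be the finite set of extreme points of the minimal members. For each $\mu$, there is $y'\in E$ with $g(\mu)=\mu\cdot y'$. If a dual point $y$ were outside $E$, the hyperplanes $\mu\cdot(y-y')=0$, $y'\in E$, would cover a nonempty open set, which is impossible. All surrogate extreme points lie in $B$. □

**Example 1.** Take the five-item instance in Example 1 of CPG. The CSUBs listed in their Tables 1 and 2 give

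$$g(s,1-s)=\max\{22+8s,\ \min\{28+6s,\ 36-12s\}\}.$$

The dual points are $(34,28)$, $(24,36)$ and $(30,22)$. The breakpoint at $s=4/9$ is concave, so $g$ is not convex. The directions $s=0$, $7/10$ and $1$ suffice in (1). They give $y_2\le28$, $7y_1+3y_2\le276$ and $y_1\le30$.

## 3. Covers and probes

**Definition 3.** A set $T$ of solutions is a *cover* if $T\cap X(u)\ne\emptyset$ for every $u\in U$.

A cover bounds $g$ from below in all directions at once:

$$g(\mu)\ge\min_{x\in T}\mu\cdot z(x)\qquad(\mu\in\mathbb R^p_+).\tag{3}$$

By scaling, $T$ is a cover if and only if the following system is infeasible:

$$u\in\mathbb R^m_+,\qquad \sum_iu_i\ge1,\qquad u\cdot d(x)\ge1\quad(x\in T).\tag{4}$$

The next lemma isolates what we need from the single-objective methods of Boros (1986) and Fréville and Plateau (1993).

**Lemma 2.** *Suppose that a routine returns a solution in $X(u)$ for each rational $u\in U$. A cover consisting of at most $m$ returned solutions can be found with a number of calls polynomial in $m$ and $\log W$, and with polynomial additional time. For $m=2$, $O(\log W)$ calls suffice.*

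*Proof.* For $T=\{0,1\}^n$, system (4) is infeasible. Given $u\in\mathbb R^m_+$ with $\sum_i u_i\ge1$, the routine applied to $u/\sum_i u_i$ supplies a violated inequality. We thus have a strong separation oracle.

With such an oracle, the ellipsoid method decides emptiness in oracle time polynomial in the dimension and in a bound on the encoding length of each inequality (Grötschel et al., 1988, Theorem 6.4.1). The oracle's answers are also correct for system (4) restricted to the returned solutions. That system is therefore infeasible too, and these solutions form a cover.

For $m=2$, write $u=(v,1-v)$. The values $v$ for which a returned solution lies in $X(u)$ form a closed interval containing $0$ or $1$, called its *stability interval* by CPG. Its endpoints are fractions with denominator at most $2W$. The values not yet covered thus form a relatively open subinterval of $[0,1]$, which is empty or has length at least $1/(4W^2)$. A call at its midpoint at least halves its length, so $O(\log W)$ calls give a cover.

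Finally, delete redundant solutions one at a time, testing (4) by linear programming. The sets $\{u\in U:u\cdot d(x)>0\}$ are convex and lie in a space of dimension $m-1$. By Helly's theorem, a minimal cover has at most $m$ elements. □

**Proposition 1.** *Given a rational $\lambda\in\Lambda$, one can compute a cover $T$ with $|T|\le m$, a point $y\in z(T)$ and a multiplier $u^*$ such that:*

*(i) $g(\lambda)=h(\lambda,u^*)=\lambda\cdot y=\min_{x\in T}\lambda\cdot z(x)$;*

*(ii) $g(\mu)=\mu\cdot y$ on an open cone whose closure contains $\lambda$, so that $y$ is a dual point;*

*(iii) every point of $z(T)$ is a surrogate extreme point.*

*The number of knapsack problems solved is polynomial in $m$ and $\log W$, and is $O(\log W)$ if $m=2$. The remaining time is polynomial in $L$ and the encoding length of $\lambda$.*

*Proof.* Let $Q$ be a common denominator of the $\lambda_k$, and put $\hat\lambda_k=QZ^p\lambda_k+Z^{p-k}$. The map $y\mapsto\sum_kZ^{p-k}y_k$ is injective from $B$ to $\{0,\dots,Z^p-1\}$. Hence $\hat\lambda$ ranks $B$ in a strict order that refines the ranking by $\lambda$. Let $\mathcal O$ be the open cone of positive vectors inducing this strict order. It contains $\lambda+\delta\hat\lambda$ for all $\delta>0$.

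Apply Lemma 2 to a routine that solves $KP(\hat\lambda,u)$. The image of a solution returned for $u$ is the unique maximizer of $\hat\lambda$ on $P(u)$, which gives (iii).

Let $x^*$ minimize $\hat\lambda\cdot z(x)$ on the resulting cover $T$. Put $y=z(x^*)$, and let $u^*$ be a multiplier for which $x^*$ was returned. For every $\mu\in\mathcal O$, inequality (3) gives

$$\mu\cdot y=\min_{x\in T}\mu\cdot z(x)\le g(\mu)\le h(\mu,u^*)=\mu\cdot y .$$

This proves (ii). Letting $\mu$ tend to $\lambda$ proves (i). □

We call this computation a *probe* at $\lambda$. Its *inequality* is $\lambda\cdot y\le g(\lambda)$, in the variable $y$, and it is valid for $P(u^*)$. Each exact algorithm below returns the inequalities of its probes. It therefore also provides multipliers whose CSUBs merge into the OCSUB.

## 4. Closure algorithm

The attempt of CPG derives new directions from optimal points of the dual surrogate problem. We derive them from all points of the covers.

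For $S\subset B$, call $\lambda\in\Lambda$ a *candidate of $S$* if, for some $r\ge1$ and $y^1,\dots,y^r\in S$, it is the unique solution of

$$\sum_k\lambda_k=1,\qquad\lambda\cdot y^1=\dots=\lambda\cdot y^r,$$

together with $p-r$ equations of the form $\lambda_k=0$. There are at most $\binom{|S|+p}{p}$ candidates.

**Algorithm 1:** *Closure*

1. Probe $e^1$ and let $S$ be the image of its cover.
2. While some candidate of $S$ has not been probed, probe it and add the image of its cover to $S$.
3. Return the inequalities of all probes.

**Theorem 1.** *For all $p$ and $m$, Algorithm 1 computes the OCSUB with at most $\binom{M+p}{p}$ probes. For fixed $p$, with $m$ part of the input, it can be implemented in time polynomial in $L$ and $Z$.*

*Proof.* Proposition 1(iii) gives $|S|\le M$. Every probed direction, including $e^1$, is a candidate of the final set $S$. This proves termination and the bound on the probes.

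All returned inequalities are valid for $K$. Conversely, let $y$ satisfy them, and fix $u\in U$. Let $S_u\subset S$ be the set of images of those solutions that belong both to $X(u)$ and to one of the computed covers. This set is nonempty, and

$$P':=\operatorname{conv}S_u-\mathbb R^p_+\subset P(u).$$

Consider a facet of the full-dimensional polyhedron $P'$, with normal $\lambda\in\Lambda$. It contains a point $y^1\in S_u$. Its direction space has a basis consisting of differences $y^i-y^1$, with $y^i\in S_u$, and of unit vectors. Hence $\lambda$ is a candidate of $S$ and has been probed.

The cover of that probe contains some $x\in X(u)$. Then $z(x)\in S_u$, and

$$\lambda\cdot y\le g(\lambda)\le\lambda\cdot z(x)\le\max_{y'\in P'}\lambda\cdot y'.$$

So $y$ satisfies every facet inequality of $P'$, and $y\in P(u)$. Since $u$ was arbitrary, $y\in K$.

For fixed $p$, the candidates have polynomial encoding length and can be listed in time polynomial in $L$ and $M\le Z^p$. Each $KP(\hat\lambda,u)$ is solved in $O(nZ^p)$ arithmetic operations by dynamic programming: for each point of $B$, record the least aggregated weight of a solution with that image. □

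## 5. Bisection algorithms for two constraints

When $m=2$, a cover consists of a solution giving the dual point and at most one other solution. We use this to replace $M$ by $N$. Both algorithms of this section rest on the following stopping criterion.

**Lemma 3.** *Suppose that $\Lambda$ is a union of polytopes whose vertices have all been probed. Suppose also that on each of them some affine function $f\le g$ agrees with $g$ at the vertices. Then the inequalities of the probes describe $K$.*

*Proof.* Let $y$ satisfy these inequalities. Write $\lambda\in\Lambda$ as a convex combination $\sum_i\theta_i\lambda^i$ of the vertices of a polytope containing it. Then $\lambda\cdot y\le\sum_i\theta_ig(\lambda^i)=f(\lambda)\le g(\lambda)$. Now apply (1). □

### 5.1. Pieces of the dual surrogate function

Let $p=m=2$, and identify $s\in[0,1]$ with the direction $(s,1-s)$. Put

$$\gamma(s)=g(s,1-s),\qquad \ell_y(s)=sy_1+(1-s)y_2,\qquad\psi_T=\min_{x\in T}\ell_{z(x)}.$$

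For every cover $T$, the function $\psi_T$ is concave and $\psi_T\le\gamma$. A *piece* is a maximal interval on which $\gamma$ is affine. One dual point may give several pieces.

**Lemma 4.** *If a probe at $s$ returns $T$ and $y$, then $\psi_T=\ell_y$ on $[0,s]$ or on $[s,1]$.*

*Proof.* Write $z(T)=\{y,y'\}$, possibly with $y'=y$. The affine function $\ell_{y'}-\ell_y$ is nonnegative at $s$, and hence on one of the two intervals. □

The next proof uses the standard sweep for envelopes of half-lines; see Sharir and Agarwal (1995) for the general theory.

**Lemma 5.** *The function $\gamma$ has at most $8N+2$ pieces.*

*Proof.* For a dual point $y$, let $I^+_y$ be the largest interval $[a,1]$ on which $\ell_y\le\gamma$, and let $I^-_y$ be the largest such interval $[0,b]$. Either may be empty. Define

$$\varphi^\pm(s)=\max\{\ell_y(s): y\text{ is a dual point},\ s\in I_y^\pm\},$$

with $\max\emptyset=-\infty$. Then $\max\{\varphi^+,\varphi^-\}\le\gamma$. By Lemma 4, equality holds at every rational $s$.

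As $s$ increases, the line attaining $\varphi^+$ can change for two reasons. An interval $I_y^+$ may begin, which happens at most $N$ times. Otherwise the current line is overtaken by a steeper one. The steeper line stays available up to $s=1$, so the overtaken line never returns, and this also happens at most $N$ times. The argument for $\varphi^-$ is symmetric.

Thus $[0,1]$ splits into at most $4N+1$ intervals, inside each of which both $\varphi^+$ and $\varphi^-$ are affine or $-\infty$. By continuity, $\gamma$ is the maximum of at most two affine functions on each of these intervals. □

### 5.2. Bisection algorithm

An interval $[a,b]$ with probed endpoints is *settled* if some cover $T$ found so far satisfies $\psi_T(a)=\gamma(a)$ and $\psi_T(b)=\gamma(b)$. The cover may come from any earlier probe.

**Algorithm 2:** *Bisection*

1. Probe $0$ and $1$, and set $\mathcal I=\{[0,1]\}$.
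2. Repeat $\lceil\log_2(4Z^2)\rceil+1$ times:
   - probe the midpoint of each interval of $\mathcal I$, and replace the interval by its two halves;
   - then delete all settled intervals from $\mathcal I$.
3. For each interval of $\mathcal I$ that contains a fraction with denominator at most $2Z$, probe this fraction.
4. Return the inequalities of all probes.

**Theorem 2.** *For $p=m=2$, Algorithm 2 computes the OCSUB with $O(N\log Z)$ probes, and hence with $O(N\log Z\log W)$ knapsack problems. Its other operations take time polynomial in $L$ and $N$.*

*Proof.* The deleted intervals and the intervals remaining in step 3 cover $[0,1]$. On a deleted interval, $\gamma\ge\psi_T$, and by concavity $\psi_T$ lies above the chord of $\gamma$.

A remaining interval is shorter than $1/(4Z^2)$. It therefore contains at most one fraction with denominator at most $2Z$, which continued fractions find in polynomial time. Every breakpoint of $\gamma$ solves $\ell_y(s)=\ell_{y'}(s)$ for distinct $y,y'\in B$, and so is such a fraction. After step 3, each remaining interval thus consists of at most two intervals with probed endpoints on which $\gamma$ is affine. Lemma 3 proves correctness.

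Let $\nu$ be the number of pieces. We claim that $|\mathcal I|\le3\nu$ after every pass of step 2. At most $2\nu$ intervals contain an endpoint of a piece, and every other interval lies in the interior of a piece.

Suppose that $[a,b]$ and $[a',b']$, with $b\le a'$, both survive in the interior of the same piece. Let the probe at $b$ have returned $T$ and $y$. By Proposition 1(ii), $\gamma=\ell_y$ on this piece. By Lemma 4, $\psi_T=\ell_y$ on $[0,b]$ or on $[b,1]$. One of the two intervals is then settled, a contradiction. The claim follows.

There are $O(\log Z)$ passes, and $\nu\le 8N+2$ by Lemma 5. Proposition 1 gives the stated bounds. □

### 5.3. Extension to more than two objectives

Let $m=2$ and fix $p\ge2$. For a set $D$ of dual points, the hyperplanes $\lambda\cdot y=\lambda\cdot y'$, with $y\ne y'$ in $D$, divide $\Lambda$ into closed $(p-1)$-dimensional polytopes. We call them the *cells of $D$*. Interiors and volumes are taken relative to the affine hull of $\Lambda$.

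**Lemma 6.** *Let $\lambda^0$ be a rational interior point of a cell $C$ of $D$, and suppose that its probe returns $y\in D$. Let $\mu\in C$ be rational with $g(\mu)\ne\mu\cdot y$, and let $Q$ be a common denominator of the coordinates of $\lambda^0$ and $\mu$. Then $O(\log(QZ))$ probes find a dual point outside $D$.*

*Proof.* Call a point $y'$ *tied* if $\mu\cdot y'=\mu\cdot y$. The probe at $\lambda^0$ returns a tied point, and a probe at $\mu$ does not. By bisection of the segment $[\lambda^0,\mu]$, we find $\alpha$ and $\beta$ on it with $\|\alpha-\beta\|_1<1/(2QZ)$, whose probes return a tied point $y^\alpha$ and an untied point $y^\beta$.

Suppose that both points belong to $D$. The form $f(\lambda)=\lambda\cdot(y^\alpha-y^\beta)$ is nonzero at $\mu$. It does not change sign on $C$, and it is nonzero at the interior point $\lambda^0$. Its values at $\lambda^0$ and $\mu$ are multiples of $1/Q$, so $|f|\ge1/Q$ on the whole segment. But (2) gives

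$$|f(\alpha)|=|g(\alpha)-g(\beta)+(\beta-\alpha)\cdot y^\beta|\le2Z\|\alpha-\beta\|_1<1/Q,$$

a contradiction. □

Within a cell, we replace bisection by the centre-of-gravity method of Levin (1965) and Newman (1965). In Algorithm 3, to *test* $\mu$ means to probe it and, if $g(\mu)\ne\mu\cdot y$, to apply Lemma 6. Whenever any probe returns a dual point outside $D$, this point is added to $D$ and step 2 starts afresh.

**Algorithm 3:** *Centroid*

1. Probe $e^1$ and let $D$ consist of its dual point.
2. For each cell $C$ of $D$:
   - probe the centroid $\lambda^0$ of $C$, and let $y$ be its dual point;
   - test every vertex of $C$, and set $\Gamma=C$;
   - while $\Gamma$ has positive volume, test its centroid and let $\{y,y'\}$ be the image of the cover found; replace $\Gamma$ by $\emptyset$ if $y'=y$, and by $\{\mu\in\Gamma:\mu\cdot y'\le\mu\cdot y\}$ otherwise.
3. Return the inequalities of all probes.

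**Theorem 3.** *For $m=2$ and fixed $p\ge 2$, Algorithm 3 computes the OCSUB. The number of knapsack problems solved and the remaining time are polynomial in $L$ and $N$.*

*Proof.* Step 2 is started at most $N$ times. Each time, there are $O(N^{2(p-1)})$ cells and vertices.

Consider an iteration of the while loop that causes no restart. The centroid $\lambda$ of $\Gamma$ is interior to $C$, so distinct points of $D$ have distinct values at $\lambda$. Since $g(\lambda)=\lambda\cdot y$, the probe returns $y$ itself. The image of its cover is therefore of the form $\{y,y'\}$, with $\lambda\cdot y'\ge\lambda\cdot y$.

A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum, 1960). Hence the iteration multiplies the volume of $\Gamma$ by at most $1-1/e$. Each vertex of $\Gamma$ solves a $p\times p$ integer system with entries at most $Z$ in absolute value. A positive volume is therefore at least $Z^{-O(1)}$, and the loop has $O(\log Z)$ iterations.

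In fixed dimension, cells, vertices and centroids are computable in polynomial time, the centroids by triangulation. In particular, $\log Q$ is polynomially bounded in each use of Lemma 6. This proves the complexity bound.

Now take a cell $C$ in the last execution of step 2. All its vertices satisfy $g(\mu)=\mu\cdot y$. Each $\mu$ removed from $\Gamma$ satisfies $\mu\cdot y'\ge\mu\cdot y$ for a cover with image $\{y,y'\}$, so $g(\mu)\ge\mu\cdot y$ by (3). The removed points are dense in $C$, and by continuity this inequality holds on all of $C$. Lemma 3 applies. □

## 6. A method approximating the OCSUB

Grids of directions are a standard tool for approximating convex Pareto sets (Diakonikolas and Yannakakis, 2008; Helfrich et al., 2023). Although $g$ is not convex, its monotonicity is enough for a grid to work.

**Theorem 4.** *Fix $p$, and let $m$ be part of the input. Given a rational $\varepsilon\in(0,1]$, one can compute, in time polynomial in the input length and $1/\varepsilon$, a polyhedron $K_\varepsilon$ with $O(\varepsilon^{-(p-1)})$ inequalities such that*

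$$K\subset K_\varepsilon\subset(1+\varepsilon)K.$$

*Proof.* Put $\eta=\varepsilon/3$. In time polynomial in its input and $1/\eta$, the scheme of Ibarra and Kim (1975) finds $x\in X(u)$ with $h(\lambda,u)\le(1+\eta)\lambda\cdot z(x)$. Use it as the routine in Lemma 2. Let $x^*$ minimize $\lambda\cdot z(x)$ on the resulting cover, and put $\bar g(\lambda)=(1+\eta)\lambda\cdot z(x^*)$. The guarantee at the multiplier that produced $x^*$, together with (3), gives

$$g(\lambda)\le\bar g(\lambda)\le(1+\eta)g(\lambda).$$

Compute $b_k=\bar g(e^k)$ for each $k$. If some $b_k$ is zero, then $X(u)=\{0\}$ for some $u$, and we return $K=-\mathbb R^p_+$. Otherwise let $q=\lceil p/\eta\rceil$, and consider the grid of vectors

$$\lambda=\Big(\frac{i_1}{qb_1},\dots,\frac{i_p}{qb_p}\Big),\qquad i_k\in\{0,\dots,q\},\quad\max_k i_k=q.$$

It has at most $p(q+1)^{p-1}$ elements. Define $K_\varepsilon$ by $y_k\le b_k$ for all $k$, and by $\lambda\cdot y\le\bar g(\lambda)$ for all $\lambda$ in the grid. By (1), $K\subset K_\varepsilon$.

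Let $y\in K_\varepsilon$, and let $\mu\in\mathbb R^p_+$ be scaled so that $\max_k\mu_kb_k=1$. Monotonicity gives

$$g(\mu)\ge\max_k\mu_kg(e^k)\ge\frac1{1+\eta}.$$

Round $\mu$ down to a grid vector $\lambda$, so that $0\le\mu_k-\lambda_k\le1/(qb_k)$. Then

$$\mu\cdot y\le\bar g(\lambda)+\sum_k(\mu_k-\lambda_k)b_k\le(1+\eta)g(\mu)+\eta\le(1+\eta)^2g(\mu)\le(1+\varepsilon)g(\mu).$$

By (1), $y\in(1+\varepsilon)K$. □

Since $K_\varepsilon$ contains $K$, the approximation is still a valid upper bound set.

## 7. Comparison and complexity limits

### 7.1. Selector instances

The instances constructed in this section have two objectives, and all their capacities equal one integer $\Omega$. They have two kinds of items.

- An *ordinary item* of size $q$ has all its weights and both its profits equal to $q$.
- A *selector* $l$ has a profit vector $\pi^l\ge(\Omega,\Omega)$ and weights $\Omega-\rho^l_i$, where the integers $\rho^l_i$ are smaller than $\Omega/2$.

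We call $u\cdot\rho^l$ the *residual* of selector $l$: it is the aggregated capacity left once this selector is packed. For $t\ge0$, let $F(t)$ be the largest subset sum of the ordinary sizes that does not exceed $t$.

**Lemma 7.** *If some selector has a nonnegative residual at $u$, then*

$$P(u)=\operatorname{conv}\{\pi^l+F(u\cdot\rho^l)(1,1):u\cdot\rho^l\ge0\}-\mathbb R^2_+ .$$

*Proof.* Every selector has aggregated weight above $\Omega/2$, so at most one is packed. A solution of $X(u)$ without a selector has image at most $(\Omega,\Omega)$, and is weakly dominated by any selector that fits. With selector $l$, the ordinary items add the same amount to both objectives, and the largest possible amount is $F(u\cdot\rho^l)$. □

### 7.2. Comparison between *Bisection* and *0M-M1 interval*

By Propositions 7–10 of CPG, the 0M-M1 interval algorithm computes every nondominated CSUB, that is, every inclusion-minimal $P(u)$. It obtains each extreme point of these sets by solving a knapsack problem.

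**Proposition 2.** *Let $p=m=2$.*

*(i) If the 0M-M1 interval algorithm solves $A$ knapsack problems on an instance, then Algorithm 2 solves $O(A\log Z\log W)$.*

*(ii) For every $n\ge4$, there is an instance with $n$ items on which $A\ge2^{n-3}$, while Algorithm 2 solves $O(n^2)$ knapsack problems.*

*Proof.* (i) Lemma 1 gives $A\ge N$. Apply Theorem 2.

(ii) Put $G=2^{n-3}$ and $\Omega=4G$. Take ordinary items of sizes $1,2,4,\dots,G/2$, and three selectors:

$$
\begin{aligned}
\rho^1&=(G,0), & \rho^2&=(0,G), & \rho^3&=(0,0),\\
\pi^1&=(\Omega,4\Omega), & \pi^2&=(4\Omega,\Omega), & \pi^3&=(3\Omega,3\Omega).
\end{aligned}
$$

For $j=0,\dots,G-1$, let

$$P_j=\operatorname{conv}\{\pi^1+j(1,1),\ \pi^2+(G-1-j)(1,1),\ \pi^3\}-\mathbb R^2_+.$$

Write $u=(v,1-v)$. By Lemma 7, $P(u)\supset P_j$ when $j\le Gv\le j+1$, with equality when both inequalities are strict. As $j$ grows, the maximum of $y_2$ on $P_j$ increases and the maximum of $y_1$ decreases. All $G$ sets $P_j$ are therefore minimal, and $A\ge G$.

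Let $\lambda\in\Lambda$ with $\lambda_1\ge\lambda_2$. Solutions containing selector 1 have value at most $5\Omega/2+G<\lambda\cdot\pi^3$. Selectors 2 and 3 fit for every $u$, and both have residual $0$ at $v=1$. Hence $g(\lambda)=\max\{\lambda\cdot\pi^2,\lambda\cdot\pi^3\}$. The case $\lambda_1\le\lambda_2$ is symmetric, so $N=3$. Since $\log Z$ and $\log W$ are $O(n)$, Theorem 2 gives the result. □

### 7.3. Limits of exact algorithms

The following problem is $\Sigma_2^{\mathrm P}$-complete (Eggermont and Woeginger, 2013).

*Subset-Sum-Interval.* Given positive integers $q_1,\dots,q_k$, $R$ and $r\le k$, is there an integer in $[R,R+2^r)$ that is not a subset sum of the $q_i$?

Caprara et al. (2014) reduce it to a bilevel knapsack problem whose leader chooses the capacity. In our reduction, the multiplier plays a similar role for two residuals that move in opposite directions. An instance is called *full* if every integer of the interval is a subset sum. Recognizing full instances is $\Pi_2^{\mathrm P}$-complete.

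**Proposition 3.** *For $m=2$ and for $m=3$, an instance of Subset-Sum-Interval can be transformed in polynomial time into an instance of $(2OmDKP)$ and an integer point $y^*$, such that $y^*\in K$ if and only if the given instance is full. For a full instance, $K$ has at most three extreme points when $m=2$, and $N=1$ when $m=3$.*

*Proof.* Put

$$G=2^r,\qquad H=R+G,\qquad\Omega=4G(H+1)+2,\qquad\theta=\Omega+H(4G+1),$$

and $y^*=(\theta,\theta)$. The ordinary sizes are $q_1,\dots,q_k$ and $H,2H,4H,\dots,2^{r-1}H$.

*Two constraints.* Take the selectors

$$\rho^1=(H,R),\quad\pi^1=(\Omega,2\Omega),\qquad\rho^2=(0,HG),\quad\pi^2=((H+1)\Omega,\Omega).$$

At $u=(v,1-v)$, their residuals are $R+Gv$ and $H(G-Gv)$. For $j=0,\dots,G-1$, put $s_j=F(R+j)$ and $t_j=H(G-1-j)$. Note that $F(t_j)=t_j$. Define

$$a^j=\pi^1+s_j(1,1),\qquad b^j=\pi^2+t_j(1,1),\qquad P_j=\operatorname{conv}\{a^j,b^j\}-\mathbb R_+^2 .$$

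Lemma 7 gives $P(u)\supset P_j$ when $j\le Gv\le j+1$. If

$$j+1-1/H<Gv<j+1,\tag{5}$$

then the residuals are non-integers with integer parts $R+j$ and $t_j$, so $P(u)=P_j$. Consequently $K=\bigcap_jP_j$.

Since $0\le s_j,t_j<\Omega$, we have $a^j_1<b^j_1$ and $a^j_2>b^j_2$. The segment $[a^j,b^j]$ is thus the nondominated edge of $P_j$. Let $\delta_j=R+j-s_j\ge0$. Both coordinates of the point $(Ha^j+b^j)/(H+1)$ of this edge equal

$$\Omega+\frac{H\Omega+Hs_j+t_j}{H+1}=\Omega+\frac{H(\Omega+H-1-\delta_j)}{H+1}=\theta-\frac{H\delta_j}{H+1}.$$

Hence $y^*\in P_j$ if and only if $\delta_j=0$. As $R+j<H$, this holds exactly when $R+j$ is a subset sum of the $q_i$. This proves the equivalence.

For a full instance, all the edges $[a^j,b^j]$ pass through $y^*$. The inequalities of the two with extreme slopes imply those of the others. Then $K$ is described by these two inequalities and one upper bound on each coordinate, so it has at most three extreme points.

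*Three constraints.* Keep $\Omega$, the ordinary items, $\pi^1$ and $\pi^2$. Add a selector with $\pi^3=y^*$, and take

$$\rho^1=(2H+1,\,2R+1,\,-1),\qquad\rho^2=(1,\,2HG+1,\,-1),\qquad\rho^3=(-1,-1,1).$$

All entries are below $\Omega/2$. At $u=((1-\tau)v,\ (1-\tau)(1-v),\ \tau)$, the three residuals are

$$2(1-\tau)(R+Gv)+1-2\tau,\qquad2(1-\tau)H(G-Gv)+1-2\tau,\qquad2\tau-1.$$

Suppose that the instance is not full. Choose $j$ with $\delta_j>0$, choose $v$ as in (5), and take $\tau$ slightly below $1/2$. Selector 3 does not fit, and the other residuals have integer parts $R+j$ and $t_j$. Thus $P(u)=P_j$ and $y^*\notin K$.

Suppose that the instance is full. For $\tau\ge1/2$, selector 3 fits, so $y^*\in P(u)$. For $\tau<1/2$, the first two residuals are at least $R+Gv$ and $H(G-Gv)$. Then $P(u)$ contains some $P_j$, and hence $y^*$. So $y^*\in K$.

Finally, for $\tau$ slightly below $1$, only selector 3 fits and its residual is below $1$. This gives $P(u)=y^*-\mathbb R^2_+$. For a full instance, it follows that $g(\lambda)=\lambda\cdot y^*$ for all $\lambda$, and $N=1$. □

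**Theorem 5.** *Deciding whether a given rational point belongs to $K$ is $\Pi_2^{\mathrm P}$-complete, even for $p=m=2$. Moreover, suppose that solving a knapsack problem counts as one step. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no algorithm computes the OCSUB*

*(i) for $p=m=2$, in time polynomial in $L$ and the number of extreme points of $K$;*

*(ii) for $p=2$ and $m=3$, in time polynomial in $L$ and $N$.*

*Proof.* Proposition 3 gives hardness. For membership in $\Pi_2^{\mathrm P}$, take any $u\in U$. System (4) with $T=\{0,1\}^n\setminus X(u)$ is feasible. It has $m$ variables and integer coefficients bounded by $W$, so it has a solution of polynomial encoding length. Normalizing this solution gives $u'\in U$ with $X(u')\subset X(u)$.

Hence $y\in K$ if and only if $y\in P(u')$ for all $u'$ of polynomial length. By Carathéodory's theorem, $y\in P(u')$ is certified by at most $p+1$ solutions of $X(u')$, and the certificate is checked by linear programming. This proves membership.

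Assume that an algorithm as in (i) or (ii) exists. By Proposition 3, it halts within a fixed polynomial time bound on the instances built from full instances. Run it on any constructed instance for that many steps, and accept if it has halted and $y^*$ satisfies the returned inequalities. This recognizes full instances. Knapsack problems are solvable in polynomial time with an NP oracle, so $\Pi_2^{\mathrm P}\subset\mathrm P^{\mathrm{NP}}$. □

**Remark 1.** CPG sought to solve the dual surrogate problem only in the directions of the edges of the OCSUB, and found no way to discover these directions. By Theorem 5(i), under the same complexity assumption, no output-polynomial procedure finds them, even with a knapsack solver.

## 8. Conclusion and open questions

For a fixed number of objectives and any number of constraints, the OCSUB can be computed in pseudo-polynomial time and approximated by a fully polynomial scheme. In the bi-objective bi-dimensional case, a bisection over the directions succeeds once the covers produced by the dual surrogate problems are retained. Measured in knapsack problems, it loses at most a factor $O(\log Z\log W)$ to the 0M-M1 interval algorithm and can be exponentially better.

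These results are theoretical, and no numerical comparison has been made. Two questions remain open. The first is whether the bound $O(M^2)$ of Theorem 1 for two objectives can be made nearly linear in $M$ for every $m$. The second is whether covers can be reused between neighbouring nodes of a branch-and-bound tree.
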